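# Performance-based regularization with many assets: a joint central limit theorem for mean-CVaR portfolios under conditionally Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Karoui, Lim and Vahn proved that the variance-penalized mean-CVaR portfolio is asymptotically linear, and hence normal, when the number $p$ of assets is fixed. We let $p$ grow with the sample size $n$. In our market, a fixed number of return components have a fixed, possibly non-Gaussian law, subject to moment and density conditions, and the other components form a Gaussian scale mixture. If $p=o(n)$ and the population Hessian is nonsingular, we show that the linear expansion survives after a deterministic recentering. If $p/n\to\kappa\in(0,1)$ and the portfolio variance is penalized, we prove a *joint* root-$n$ Central Limit Theorem, with explicit covariance, for the portfolios computed from one sample at finitely many penalty levels. It covers their realized returns and CVaRs. The proof evaluates a Kac–Rice formula for several nonsmooth minimizers at once, up to a factor $1+o(1)$.

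## 1 Introduction

Portfolios that minimize empirical Conditional Value-at-Risk (CVaR) are easy to compute [Rockafellar and Uryasev (2000)], but they are sensitive to sampling error. El Karoui, Lim and Vahn (2011), henceforth ELV, addressed this with performance-based regularization (PBR), which penalizes the sample variances of the estimated mean and CVaR. Their Theorem 3 expands the penalized solution as an iid average. The expansion yields a Central Limit Theorem (CLT) for each point of the realized efficient frontier. It also yields the joint law of several points, which is needed to compare penalty levels.

That theory keeps $p$ fixed. So do the consistency theory of Ban, El Karoui and Lim (2018) and the recent CLT of Zhou and Yuan (2026) for spectral-risk portfolios. For growing $p$, CLTs are available for Markowitz portfolios, which have a closed form [Bodnar, Dette, Parolya and Thorsén (2019)]. CVaR portfolios have been studied at first order by the replica method [Ciliberti, Kondor and Mézard (2007)].

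Convex M-estimation with $p$ proportional to $n$ is a related problem. The norm of the estimation error converges to the solution of a system of proximal equations [El Karoui et al. (2013), Donoho and Montanari (2016), Thrampoulidis, Abbasi and Hassibi (2018)]. Inner products between different estimators have similar limits [Loureiro et al. (2022)]. These are laws of large numbers. For smooth losses, CLTs are known for coordinates and linear functionals, centered at their expectations [Lei, Bickel and El Karoui (2018), Louart (2026)]. They do not describe the frontier, because realized CVaR depends on the norm of the error and the CVaR loss has a kink. Fluctuations of norms and overlaps have been obtained for a smooth Gibbs version of Gardner's model [Shcherbina and Tirozzi (2003)].

In this paper we extend Theorem 3 of ELV in two steps, within the market model of Sec. 2.2.

- Theorem 1 extends the linear expansion from fixed $p$ to $p=o(n)$, for the same range of penalties and under the same nonsingularity condition.
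- Theorem 2 treats $p/n\to\kappa\in(0,1)$, with a positive penalty on portfolio variance. It gives the joint Gaussian fluctuations of any finite number of PBR solutions computed from the same data.

We use the Kac–Rice formula, which Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) applied to high-dimensional empirical risks at exponential precision. We need its leading constant, for several minimizers simultaneously. A triangular change of variables reduces it to a fixed-dimensional estimating equation with iid terms.

Sec. 2 gives the model and Sec. 3 a convex form of PBR. Sec. 4 states the results, which are proved in the appendices.

## 2 Mean-CVaR portfolio optimization

**Notations.** We write $\Rightarrow$ for weak convergence, $|\cdot|$ for the Euclidean norm and $\mathbf e_j$ for coordinate vectors. The $\mathcal N(0,\sigma^2)$ density is $\phi_{\sigma^2}$. For a symmetric matrix $H$, we put $H[x]=x^\top Hx$. Positive constants $c,C$ may change from line to line.

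### 2.1 Setup

Let $X_1,\dots,X_n\in\mathbb R^p$ be iid returns. Fix $\beta\in(0.5,1)$ and put $c_\beta=1/(1-\beta)$. For $w^\top1_p=1$, let $\ell_i=-w^\top X_i$ and $z_i=(\ell_i-\alpha)^+$. The dualized PBR objective, which is the U-statistic with kernel (15) of ELV, is

$$M_n(\alpha,w)=\alpha+\frac1n\sum_{i=1}^n(c_\beta z_i+\lambda_0\ell_i)+\lambda_1\widehat{Var}(\ell)+\lambda_2\widehat{Var}(z).\tag{CVaR-dual}$$

A *tuning* is a triple with $\lambda_0>0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2>0$. A *solution* is a measurable point at which $M_n\le\inf M_n+o_P(1/n)$.

### 2.2 A market with many assets

Let $p=1+q+d$, with $q$ fixed and $d=d_n\to\infty$. We assume

$$X=-\Lambda_n(\xi_0,\xi^\top,s\,g^\top)^\top.\tag{1}$$

Here $\Lambda_n$ is any invertible matrix with first column $1_p$. The *core* $\omega=(\xi_0,\xi,s)\in\mathbb R\times\mathbb R^q\times(0,\infty)$ has a law that does not depend on $n$, and $g\sim\mathcal N(0,I_d)$ is independent of it. The investor need not know this representation.

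Writing $\Lambda_n^\top w=(1,a,b)$ removes the budget constraint, and the loss becomes
$$\ell=\xi_0+a^\top\xi+s\,b^\top g.$$
Put $\theta=(\alpha,a)$, $\kappa_n=d/n$ and $W_0=1+s+|\xi_0|+|\xi|$. Let $M(\theta)=\mathbb EM_n$ at $b=0$.

**Assumption 1.** $Cov(\xi_0,\xi)$ is nonsingular, and $\mathbb E[(1+s)^4W_0^4+W_0^2/s^2]<\infty$.

**Assumption 2.** Given $(\xi,s)$, the variable $\xi_0$ has a continuous density $f(\cdot\mid\xi,s)\le\bar f(\xi,s)$, where $\mathbb E[\bar f(\xi,s)(1+|\xi|^2+s^4)]<\infty$.

Model (1) and these assumptions hold throughout. We consider two regimes.

**Regime I.** We have $\kappa_n\to0$, and there is $m=1$ tuning. The function $M$ has a minimizer $\theta_0=(\alpha_0,a_0)$ with nonsingular Hessian $V_{\theta_0}$.

**Regime II.** We have $\kappa_n\to\kappa\in(0,1)$, and there is a fixed number $m\ge1$ of distinct tunings, each with $\lambda_1>0$.

## 3 Performance-based regularization in convex form

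Let $\vartheta=(\theta,\mu_1,\mu_2)$, where $\mu_k$ is omitted if $\lambda_k=0$. Let $\chi(x)=c_\beta x+\lambda_2x^2$ where $c_\beta+2\lambda_2x\ge0$, and continue $\chi$ as a constant to the left. With $\ell=\xi_0+a^\top\xi+sv$ and $z=(\ell-\alpha)^+$, define

$$\rho(\vartheta,v)=\alpha+\lambda_0\ell+\lambda_1(\ell-\mu_1)^2+c_\beta\mu_2+\chi(z-\mu_2),\qquad F(\vartheta,b)=\sum_{i=1}^n\rho_i(\vartheta,g_i^\top b),$$

where $\rho_i$ uses $\omega_i$. At sample size $n$, the weights $\lambda_1,\lambda_2$ in $\rho$ are multiplied by $n/(n-1)$. We suppress this factor, since all our estimates are locally uniform in the weights.

Because $\chi$ is convex and nondecreasing, $\rho$ and $F$ are jointly convex. On $\Theta=\{\vartheta:2\lambda_2\mu_2<c_\beta\}$, the last two terms of $\rho$ add up to $c_\beta z+\lambda_2(z-\mu_2)^2$. Elsewhere their sum is at most that. Hence

$$F\ge nM_n\ \text{ if }\vartheta\in\Theta,\qquad F\le nM_n\ \text{ if }\mu_1,\mu_2\text{ are the sample means of }\ell,z.\tag{2}$$

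On $\Theta$,

$$\partial_\ell\rho=\lambda_0+2\lambda_1(\ell-\mu_1)+\mathbb I(\ell>\alpha)\{c_\beta+2\lambda_2(z-\mu_2)\}.\tag{3}$$

At $\ell=\alpha$ the subdifferential is an interval $[\gamma_-,\gamma_+]$ of length $c_\beta-2\lambda_2\mu_2>0$.

## 4 Theory

### 4.1 Preliminaries

For $\tau>0$, define the Moreau envelope
$$e(\vartheta,y,\tau)=\min_v\{\rho(\vartheta,v)+(v-y)^2/(2\tau)\}.$$
Let $v$ be the minimizer. For $\vartheta\in\Theta$ put
$$u=\partial_ye=(y-v)/\tau,\qquad\psi=\nabla_\vartheta e,\qquad\pi=\tau\,\partial_yu.$$

These quantities are explicit. With $Y=\xi_0+a^\top\xi+sy$ and $\gamma=u/s$, the loss at the minimizer solves $\ell=Y-\tau s^2\gamma$ with $\gamma\in\partial_\ell\rho$. There are three affine pieces. On the *kink* $Y-\alpha\in\tau s^2[\gamma_-,\gamma_+]$, we have $\ell=\alpha$ and $\pi=1$. Elsewhere $\pi=2\lambda\tau s^2/(1+2\lambda\tau s^2)$, where $\lambda=\lambda_1$ below the kink and $\lambda=\lambda_1+\lambda_2$ above it.

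For $m$ tunings, let $\eta=(\vartheta_1,\dots,\vartheta_m,Q,T)$. Here $\vartheta_j\in\Theta_j\subset\mathbb R^{K_j}$, the $m\times m$ matrix $Q$ is positive definite, and $T$ is upper triangular with diagonal entries $\tau_j>0$.

Draw $y\sim\mathcal N(0,Q)$ independently of $\omega$. For $j=1,\dots,m$ in turn, evaluate $v_j,u_j,\psi_j,\pi_j$ for tuning $j$ at $(\vartheta_j,\tilde y_j,\tau_j)$, where

$$\tilde y_j=y_j-\sum_{l<j}T_{lj}u_l,\qquad\text{so that}\qquad y=v+T^\top u.\tag{4}$$

Given $(\omega,y)$, draw independent $I_j\sim Bernoulli(\pi_j)$. Our estimating function is

$$\Psi(\eta)=\big((\psi_j)_{j\le m},\ (v_ju_k)_{j,k\le m},\ (I_j-\kappa_n)_{j\le m}\big).\tag{5}$$

Both $\Psi$ and $\eta$ have dimension $\sum_jK_j+m^2+m$.

### 4.2 The centering

In Regime I, let $\vartheta_0=(\theta_0,\mathbb E\ell,\mathbb Ez)$, with the means taken at $(\theta_0,b=0)$. At $(\vartheta_0,v=0)$ define $\sigma_0^2=\mathbb E(s\,\partial_\ell\rho)^2$ and
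$$D_0=\mathbb E\big[s^2\{2\lambda_1+2\lambda_2\mathbb I(\ell>\alpha_0)+(c_\beta-2\lambda_2\mu_2)f(\alpha_0-a_0^\top\xi\mid\xi,s)\}\big].$$

**Lemma 1.** *In either regime and for large $n$, the equation $\mathbb E\Psi(\eta)=0$ has exactly one solution $\eta_n$ with $T$ diagonal. Denote its $\theta$- and $Q$-components by $\theta_{n,j}$ and $Q_n$.*

*In Regime I, $\theta_n=\theta_0+o(\sqrt{\kappa_n})$ and $r_n:=Q_n^{1/2}\sim\sqrt{\kappa_n}\,\sigma_0/D_0$. In Regime II, $\eta_n$ converges to the corresponding solution $\eta_*$ for $\kappa$, and $Q_*$ is positive definite.*

*Proof.* See Appendix A. ∎

### 4.3 Central Limit Theorems

Let $(\hat\theta_j,\hat b_j)$ be a solution for tuning $j$, all computed from the same sample, and put $\hat Q_{jk}=\hat b_j^\top\hat b_k$. Let $o_n\in\mathbb R^d$ be any deterministic unit vectors. In both regimes, the proofs also show that exact minimizers exist with probability tending to one.

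**Theorem 1.** *Assume (1), Assumptions 1–2 and Regime I. Then*
$$\sqrt n(\hat\theta-\theta_n)=-V_{\theta_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\dot m^1(\omega_i)+o_P(1),$$
*where $\dot m^1$ is the gradient in $\theta$, at $(\theta_0,b=0)$, of*
$$\alpha+c_\beta z+\lambda_0\ell+\lambda_1(\ell-\mathbb E\ell)^2+\lambda_2(z-\mathbb Ez)^2.$$
*Moreover,*
$$\sqrt n(|\hat b|-r_n)\Rightarrow\mathcal N\big(0,\sigma_0^2/(2D_0^2)\big),\qquad\sqrt n\,o_n^\top\hat b\Rightarrow\mathcal N(0,\sigma_0^2/D_0^2).$$
*The three statistics are asymptotically independent.*

**Theorem 2.** *Assume (1), Assumptions 1–2 and Regime II. Let $A$ be the Jacobian of $\mathbb E\Psi$ and $\Gamma$ the covariance of $\Psi$, both at $\eta_*$. Then $A$ is nonsingular, and*
$$\sqrt n\big(\hat\theta_1-\theta_{n,1},\dots,\hat\theta_m-\theta_{n,m},\ \hat Q-Q_n\big)\Rightarrow\mathcal N(0,\Sigma_*),$$
*where $\Sigma_*$ is the $(\theta_1,\dots,\theta_m,Q)$ block of $A^{-1}\Gamma A^{-\top}$. Jointly with this limit and independently of it,*
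$$\sqrt n\,(o_n^\top\hat b_j)_{j\le m}\Rightarrow\mathcal N(0,Q_*/\kappa).$$

*Proof of Theorems 1 and 2.* See Appendices B and C. ∎

With $h\sim\mathcal N(0,1)$ independent of $\omega$, the realized return and risk of a portfolio are $\mathcal F(a,|b|)$, where
$$\mathcal F(a,r)=\big(-\mathbb E(\xi_0+a^\top\xi),\ CVaR(\xi_0+a^\top\xi+rsh;\beta)\big).$$

**Corollary 1.** *Take finitely many tunings that each satisfy Theorem 1, or together satisfy Theorem 2. Then the vectors*
$$\sqrt n\big\{\mathcal F(\hat a_j,|\hat b_j|)-\mathcal F(a_{n,j},(Q_n)_{jj}^{1/2})\big\}$$
*converge jointly to a centered Gaussian vector, with covariance given by the delta method.*

*Proof.* The CVaR component is convex in $(a,r)$. The loss has no atoms, so the maximizer in the dual representation of CVaR is unique. Thus $\mathcal F$ is $C^1$, and the delta method applies. In Regime I, $\partial_r\mathcal F(a,0)=0$ by symmetry, so joint convergence follows from the linear expansions. ∎

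**Remark 1 – Range of the result.** If $d\ge n$, some $b$ has $s_ig_i^\top b=-1$ for every $i$, and $\inf M_n=-\infty$. Thus Theorem 2 cannot extend to $\kappa>1$. Nor can $\lambda_1>0$ be dropped over the whole range. For $\kappa>1/2$, with probability tending to one some $b$ has $g_i^\top b<0$ for all $i$ [Wendel (1962)], and the problem with $\lambda_1=0$ is then unbounded.

**Remark 2 – The auxiliary variables.** The marks $I_j$ enter the centering only through their means, and the off-diagonal entries of $T$ vanish there. Both nevertheless enter the covariance formula.

### 4.4 Example. Gaussian scale mixtures

Let $X=\mu+s\,\mathcal N(0,\Sigma)$, with $s$ independent of the Gaussian vector. Choose an orthonormal basis whose first vector is proportional to $\Sigma^{-1/2}1_p$ and whose first two vectors span a space containing $\Sigma^{-1/2}\mu$. This gives (1) with $q=1$.

The law of the core depends on $(\mu,\Sigma)$ only through $1_p^\top\Sigma^{-1}1_p$, $1_p^\top\Sigma^{-1}\mu$ and $\mu^\top\Sigma^{-1}\mu$. If these three constants and the law of $s$ are held fixed, Assumptions 1–2 follow from $\mathbb E(s^8+s^{-2})<\infty$, with $\bar f=C/s$. This covers Gaussian returns and $t$ returns with more than eight degrees of freedom.

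## 5 Conclusion

In model (1), finitely many points of the realized PBR frontier have jointly Gaussian root-$n$ fluctuations for every limiting ratio $p/n<1$, under the conditions of Theorems 1 and 2. Like Theorem 3 of ELV, our results concern the dualized problem. We have not treated hard constraints, uniformity over a continuum of tunings, or high-dimensional noise that is not conditionally Gaussian.

## Appendix A. Proof of Lemma 1

### A.1 Regularity

Write $Q=R^\top R$, with $R$ upper triangular and $R_{jj}>0$. Write $y=R^\top h$ with $h$ standard Gaussian, and put $W=W_0(1+|h|)$. The bounds below are locally uniform in the parameters.

Monotonicity of (3) gives $|\gamma|\le C(1+|Y|)$ and $\lambda_1|\ell|+\lambda_2z\le C(1+|\gamma|)$. In the order $(\alpha,a,\mu_1,\mu_2)$,
$$\psi=\big(1-\gamma+\lambda_0+2\lambda_1(\ell-\mu_1),\ \gamma\xi,\ -2\lambda_1(\ell-\mu_1),\ -2\lambda_2(z-\mu_2)\big).$$
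Off the kink, the Hessian of $e$ in $(\alpha,\mu_1,\mu_2,Y)$ lies between zero and the constant Hessian of the corresponding piece of $\rho$. It tends to the latter as $\tau\to0$. On the kink, the Hessian in $(\vartheta,y)$ is

$$\nabla^2e[\dot\vartheta,\dot y]=\frac{(\xi^\top\dot a+s\dot y-\dot\alpha)^2}{\tau s^2}+2\lambda_1(\dot\alpha-\dot\mu_1)^2+2\lambda_2\dot\mu_2^2.\tag{6}$$

Suppose $\lambda_1>0$ and $\tau$ is bounded away from zero. Then $\tau su=Y-\ell$ and its $\tau$-derivative are $O(1+|Y|)$, and its derivatives in $(\alpha,\mu_1,\mu_2,Y)$ are bounded. Induction in (4) gives $|Y_j|+|u_j|+|v_j|\le CW$. It also shows that $\psi_j$, $v_ju_k$ and $h_ju_j$ are bounded by $CW^2$ and are locally Lipschitz in $\eta$, with constant $CW^2(1+s^{-2})$.

At any given $\eta$ these functions are almost surely smooth. Gaussian integration by parts gives $\mathbb E\pi_j=\tau_j\mathbb E[h_ju_j]/R_{jj}$. Dominated convergence therefore shows that $\mathbb E\Psi$ is $C^1$ in Regime II.

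### A.2 One tuning

Take $m=1$, and write $Q=r^2$, $\tau=rt$ and $x=v/r=h-tu$. For a generic ratio $\kappa$, define
$$\mathcal L(\vartheta,r,t)=\mathbb Ee(\vartheta,rh,rt)-\kappa r/(2t).$$
This function is convex in $(\vartheta,r)$, because $(v-rh)^2/r$ is jointly convex. It is concave in $1/t$. From $\partial_\tau e=-u^2/2$ and $\mathbb E[hu]=\mathbb E\pi/t$,

$$\nabla\mathcal L=\mathbb E\Big(\psi,\ \ \frac12\Big\{xu+\frac{\pi-\kappa}t\Big\},\ \ \frac r{2t}\Big\{xu-\frac{\pi-\kappa}t\Big\}\Big),\tag{7}$$

$$\nabla^2\mathcal L[\dot\vartheta,\dot r,\dot t]=\mathbb E\Big(\nabla^2e[\dot\vartheta,x\dot r-ru\dot t]-\frac rtu^2\dot t^2\Big)+\Big(\frac\kappa{t^2}-\mathbb Eu^2\Big)\Big(\dot r\dot t-\frac rt\dot t^2\Big).\tag{8}$$

The integrable bound $CW^2\{(1+s)^4+s^{-2}\}$ justifies the differentiation.

By (7), the zeros of $\mathbb E\Psi$ are the critical points of $\mathcal L$, and they satisfy $t^2\mathbb Eu^2=\kappa$. They are saddle points, so they form a convex set in the coordinates $(\vartheta,r,1/t)$. A critical point with nonsingular Hessian is therefore the only one.

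**Case I: $\kappa_n\to0$.** Put $P_0=P(\ell>\alpha_0)$. The first-order condition in $\alpha$ reads $1=c_\beta P_0+2\lambda_2\mu_2(1-P_0)$. It implies $0<P_0<1$ and $\vartheta_0\in\Theta$, and so $\sigma_0,D_0>0$.

To evaluate the kink part of (8), substitute $\xi_0=\alpha-a^\top\xi-srh+\tau s^2\gamma$. For a function $G$ of $(\omega,h)$ this gives

$$\mathbb E\Big[\frac{\mathbb I(\text{kink})\,G}{\tau s^2}\Big]=\mathbb E\int_{\gamma_-}^{\gamma_+}G\,f(\alpha-a^\top\xi-srh+\tau s^2\gamma\mid\xi,s)\,d\gamma.\tag{9}$$

For bounded $r,t$, the numerators $G$ that arise from (6) are $O(1+|\xi|^2+s^2h^2+s^4)$. All other terms of $\nabla^2e[\dot\vartheta,x\dot r-ru\dot t]$ are $O((1+s)^4W^2)$. Hence the expectation of this form extends continuously to $r=t=0$.

At $\vartheta_0$ its value is $H_0[\dot\vartheta]+D_0\dot r^2$, where $H_0=\nabla^2_\vartheta\mathbb E\rho(\vartheta_0,0)$. The cross term vanishes because $\mathbb Eh=0$. The matrix $H_0$ is positive definite, since its $\mu$-block is positive definite and has Schur complement $V_{\theta_0}$.

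Put $r^\circ=\sqrt{\kappa_n}\sigma_0/D_0$ and $t^\circ=\sqrt{\kappa_n}/\sigma_0$. Uniformly within distance $o(\sqrt{\kappa_n})$ of $(\vartheta_0,r^\circ,t^\circ)$,

$$\nabla^2\mathcal L\to\mathrm{diag}(H_0,\ D_0,\ -\sigma_0^4/D_0).\tag{10}$$

At that point $\nabla\mathcal L=o(\sqrt{\kappa_n})$. For the last two components, use $\mathbb E\pi\sim\tau D_0$ and $\mathbb Eu^2\to\sigma_0^2$. For the first, integrate the vanishing mixed derivatives from $r=t=0$, where the gradient is $O(1/n)$. The contraction mapping theorem now gives a nondegenerate critical point within $o(\sqrt{\kappa_n})$ of $(\vartheta_0,r^\circ,t^\circ)$.

**Case II: $\kappa\in(0,1)$ and $\lambda_1>0$.** We use a variational argument in the spirit of Bellec and Koriyama (2023). For every $\vartheta$ and $r>0$, the derivative $\partial_t\mathcal L$ has the sign of $\kappa-\mathbb E(h-x)^2$.

As $t$ increases, $\mathbb E(h-x)^2$ increases continuously from $0$ to a limit that is at least $1$, because $x$ tends to a function of $\omega$ alone. So $\mathcal L^*=\max_t\mathcal L$ is attained, and at the maximizer
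$$\mathbb E(h-x)^2=\kappa,\qquad\mathcal L^*(\vartheta,r)=\mathbb E\rho(\vartheta,rx).$$

*The sublevel sets of $\mathcal L^*$ are bounded.* Let $x_1=\mathbb E[hx\mid\omega]$. Then $\mathbb E(1-x_1)^2\le\kappa<1$, so $P(x_1\ge c)\ge c$. Hence $Var(\ell)\ge r^2\mathbb E[s^2x_1^2]\ge cr^2$. Also $\mathbb E|sx|\le C$, so
$$\mathbb E|\ell-\mathbb E\ell|\ge c|a|-C(1+r),\qquad\mathbb E|\ell|\le C(1+|a|+r).$$
The inequality $\mathbb E\rho\ge(1+\lambda_0)\mathbb E\ell+\lambda_1Var(\ell)$ therefore bounds $(a,r)$. The variables $\alpha,\mu_1,\mu_2$ are then bounded by coercivity of $\alpha+c_\beta\mathbb Ez$, of $\lambda_1\mathbb E(\ell-\mu_1)^2$, and of the nonnegative convex function $x\mapsto\chi(x)-c_\beta x$.

*The infimum is not approached as $r\to0$.* Let $u^0=\partial_v\rho(\vartheta,0)$. Its $L^2$ norm is positive, because $\ell$ has no atoms. Convexity gives $\mathcal L^*\ge\mathbb E\rho(\vartheta,0)-2r\|u^0\|_2$. At a minimizer of $\mathbb E\rho(\cdot,0)$, the trial value $v=r(h-\sqrt\kappa\,u^0/\|u^0\|_2)$ gives
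$$\mathcal L^*\le\mathbb E\rho(\vartheta,0)-r\sqrt\kappa\,\|u^0\|_2+o(r).$$
Thus $\mathcal L^*$ has a minimizer with $r>0$.

*The minimizer lies in $\Theta$.* We have $\chi(z-\mu_2)=\max\{\chi(\ell-\alpha-\mu_2),\chi(-\mu_2)\}$. Outside $\Theta$, replacing $(\alpha,\mu_2)$ by $(\alpha+\epsilon,\mu_2-\epsilon)$ therefore lowers $\rho$ everywhere by at least $(c_\beta-1)\epsilon-\lambda_2\epsilon^2$.

At the maximizing $t$, we have $\partial_t^2\mathcal L=-(r/t)\mathbb E(1-\pi)u^2<0$. So this $t$ is locally $C^1$ in $(\vartheta,r)$, and we have found a critical point.

The $(\vartheta,r)$ block of (8) is positive definite. Indeed, given $\omega$ the kink has positive probability, and on it $sx=(\alpha-\xi_0-a^\top\xi)/r$. By (6) and Assumption 1, a null vector has $\dot r=0$, $\dot a=0$ and $\dot\alpha=0$, and then $\dot\mu=0$. Since $\partial_t^2\mathcal L<0$, the full Hessian is nonsingular. The implicit function theorem gives continuity in $\kappa$ and in the weights.

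### A.3 Several tunings

For diagonal $T$, the equations that involve a single tuning are those of A.2. By integration by parts, the remaining equations become

$$\kappa Q=T\,\mathbb E[uu^\top]\,T.\tag{11}$$

The right side, divided by $\kappa$, maps the positive semidefinite matrices with diagonal $(r_j^2)$ continuously into themselves. Brouwer's theorem gives a fixed point.

Entry $(j,k)$ of this map depends only on $Q_{jk}$. By Gaussian differentiation, its derivative is
$$\mathbb E\pi_j\pi_k/\kappa\le(\mathbb E\pi_j^2\,\mathbb E\pi_k^2)^{1/2}/\kappa<1.$$
So the fixed point is unique, and by compactness it is continuous in $\kappa$ and the weights.

It remains to show that $Q$ is nonsingular. By (11), a relation $\sum_j\nu_jy_j=0$ implies $\sum_j\nu_j\tau_ju_j=0$ almost surely.

Suppose first that $y_j=y_k$ for some $j\ne k$. Then $\tau_ju_j=\tau_ku_k$ and $v_j=v_k$ as functions of this variable. Comparing slopes shows that $\tau\lambda_1$ and $\tau\lambda_2$ agree for the two tunings. The two versions of $\tau\{\gamma-\lambda_0-2\lambda_1(\ell-\mu_1)\}$ then differ by a function of $\omega$ alone. They are equal, because both vanish as $y_j\to-\infty$. Taking expectations and using $\mathbb E\psi=0$ gives $\tau_j=\tau_k$. Since $\mathbb E\gamma=1+\lambda_0$, the tunings coincide, which is a contradiction.

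Thus the $y_j$ are distinct. Given $\omega$, the gradient of $u_j$ jumps across two hyperplanes of the form $\{y_j=\text{const}\}$ in the range of $Q$. Two tunings can share such a hyperplane only if $y_k=cy_j$ for a real $c\ne1$, and $\xi_0$ takes one of finitely many values determined by $(\xi,s)$. By Assumption 2 this has probability zero. The jumps cannot cancel, so $\nu=0$. ∎

## Appendix B. The joint density of several solutions

### B.1 A Kac–Rice inequality

Let $\zeta_j\in\mathbb R^{K_j}$ have bounded continuous densities $\varpi_j$. Let $\zeta_j'\sim\mathcal N(0,\delta^2I_d)$, with $\delta=1/n$. All these vectors are independent of each other and of the data. Consider the perturbed objectives

$$F_j(\vartheta,b)-\sqrt n\,\zeta_j^\top\vartheta-\zeta_j'^\top b.\tag{12}$$

Almost surely each has at most one minimizer, because a convex conjugate is differentiable almost everywhere on its domain. Write $\tilde\vartheta$ for the $\vartheta$-parts of the minimizers and $\tilde Q$ for the Gram matrix of their $b$-parts. Test functions are set to zero when a minimizer does not exist.

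Put $d'=d-m$, and let $Z$ be an $n\times d'$ standard Gaussian matrix. For positive semidefinite $n\times n$ matrices $C_j$, define
$$\Pi_j=C_j(I+C_j)^{-1},\qquad\mathcal D(C_1,\dots,C_m)=\mathbb E\prod_{j=1}^m\frac{\det(Z^\top C_jZ)}{d'!\,\det(I+C_j)}.$$

Take $n$ iid copies, indexed by $i$, of the construction in Sec. 4.1. Let $\mathfrak w$ be the infimum of $\mathcal D$ over all $(C_j)$ such that, for all $j,k$,
$$\Big|\mathrm{tr}\,\Pi_j-\sum_i\pi_{ij}\Big|<c_0,\qquad\Big|\mathrm{tr}\,\Pi_j\Pi_k-\sum_i\pi_{ij}\pi_{ik}\Big|<c_0,\qquad c_0=2\max_jK_j+6m+1.$$
For $\nu,\nu'\in\mathbb R^m$, define
$$\mathsf H_j[\dot\vartheta,\nu,\nu']=\nabla^2e_j[\dot\vartheta,v^\top\nu+u^\top\nu']-\frac{(u^\top\nu')^2}{\tau_j},\qquad\Delta_j=\frac{\tau_j^m}{\det Q}\Big|\det\sum_i\mathsf H_{ij}\Big|.$$
Finally, let $\Phi_{\delta,Q}$ be the density of an $m\times m$ matrix with iid $\mathcal N(0,\delta^2Q)$ columns.

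**Proposition 1.** *Let $\varphi(\vartheta,Q,\omega_1,\dots,\omega_n)\ge0$ be bounded and continuous, and vanish unless $(\vartheta,Q)$ lies in a compact set. Then $\mathbb E\varphi(\tilde\vartheta,\tilde Q,\cdot)\ge\int\mathbb E[\varphi(\vartheta,Q,\cdot)\,\mathfrak p(\eta)]\,d\eta$, where*
$$\mathfrak p(\eta)=c_d\,\mathfrak w\,\Phi_{\delta,Q}\Big(\sum_iv_iu_i^\top-\delta^2T^\top\Big)\prod_{j=1}^m\frac{\tau_j^{m+j-1}\Delta_j}{R_{jj}^{2j}\,n^{K_j/2}}\,\varpi_j\Big(\frac1{\sqrt n}\sum_i\psi_{ij}\Big)$$
*and $c_d\sim d^{-m(m-1)}$.*

*Proof.* First replace each $\rho$ by its envelope with parameter $\epsilon>0$. This loss is convex, and on $\Theta$ it is $C^1$ and piecewise quadratic. Its own envelope with parameter $\tau$ is $e(\cdot,\cdot,\tau+\epsilon)$.

*Step 1: the area formula.* Given the data, the minimizer of (12) has a density on $\Theta_j\times\mathbb R^d$. It equals $\det\nabla^2F_j$ times the density of the perturbation at $\nabla F_j$. We multiply these densities over $j$ and average over the matrix $\mathsf G$ with rows $g_i^\top$.

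By rotation invariance, the integral over $(b_1,\dots,b_m)$ reduces to an integral over their Gram matrix $Q$, with weight
$$(\det Q)^{(d-m-1)/2}\prod_j\frac{\pi^{(d-j+1)/2}}{\Gamma((d-j+1)/2)}.$$
In normalizing constants such as this one, $\pi$ and $\Gamma$ have their usual meanings.

Let $\mathsf V=\mathsf G(b_1,\dots,b_m)$, whose rows are $\mathcal N(0,Q)$. Let $\mathsf U$ be the $n\times m$ matrix of $v$-derivatives of the losses at $\mathsf V$. After a rotation, $\mathsf G=(\mathsf VQ^{-1/2},\mathsf G')$, with $\mathsf G'$ independent of $\mathsf V$.

Put $S=\mathsf U^\top\mathsf U+\delta^2I$. The densities of the $\zeta_j'$ contribute the factor
$$(\det Q)^{m/2}\,\Phi_{\delta,Q}(\mathsf V^\top\mathsf U)\,\det(2\pi S)^{-d'/2}.$$
They also change the law of $\mathsf G'$ to that of $P^{1/2}Z$, where $P=(I+\mathsf U\mathsf U^\top/\delta^2)^{-1}$.

*Step 2: the determinants.* Fix $j$ and any $\tau_j>0$. Let $H$ be the Hessian of the total loss in $(\vartheta,v_1,\dots,v_n)$, and $D$ its diagonal $v$-block. Put $N=\mathrm{diag}(I_{K_j},\mathsf VQ^{-1/2})$, and let $E$ consist of the $v$-rows of $HN$. A Schur complement gives
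$$\det\nabla^2F_j=\tau_j^{-d'}\det(N^\top HN)\det(Z^\top C_jZ),$$
$$C_j=\tau_jP^{1/2}\{D-E(N^\top HN)^{-1}E^\top\}P^{1/2}\succeq0.$$
The matrix $C_j-\tau_jD$ has rank at most $K_j+3m$. Hence $\Pi_j-\tau_jD(I+\tau_jD)^{-1}$ has rank at most $K_j+3m$ and norm at most one.

Put $J=(I+\tau_jD)^{-1}$, and
$$H'=N^\top HN-\tau_jE^\top JE,\qquad E'=E^\top J\mathsf U,\qquad S'=\delta^2I+\mathsf U^\top J\mathsf U.$$
Taking the two Schur complements of one block matrix, and then applying Woodbury's identity to $P^{-1}+\tau_jD$, we obtain
$$\begin{aligned}\det(N^\top HN)\det(I+C_j)&=\det\begin{pmatrix}N^\top HN&\sqrt{\tau_j}E^\top P^{1/2}\\ \sqrt{\tau_j}P^{1/2}E&I+\tau_jP^{1/2}DP^{1/2}\end{pmatrix}\\&=\frac{\det(I+\tau_jD)}{\det S}\,\det S'\,\det(H'+\tau_jE'S'^{-1}E'^\top).\end{aligned}$$

The product of the last two determinants increases with $\delta$, since it equals $\det H'\det(S'+\tau_jE'^\top H'^{-1}E')$ when $H'$ is invertible. At $\delta=0$ it equals $\Delta_j$. To see this, note that the Hessian of the summed envelopes is $H-\tau_jH_{\cdot v}JH_{v\cdot}$. After replacing $\nu$ by $Q^{-1/2}\nu$, the matrix $\sum_i\mathsf H_{ij}$ thus has blocks $H'$, $E'$ and $-\mathsf U^\top J\mathsf U/\tau_j$.

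If $N^\top HN$ is singular, the block determinant vanishes, and so does $\Delta_j$. Otherwise we have shown that

$$\mathbb E_Z\prod_j\det\nabla^2F_j\ \ge\ \mathcal D(C_1,\dots,C_m)\prod_j\frac{d'!\,\det(I+\tau_jD_j)\,\Delta_j}{\tau_j^{d'}\det S}.\tag{13}$$

*Step 3: a triangular change of variables.* Write $S=R_S^\top R_S$ in Cholesky form. Introduce a random upper triangular $T$ by requiring $R_STR^{-1}$ to have independent entries. Those above the diagonal are standard normal, and the $j$-th diagonal entry is chi-distributed with $d+j$ degrees of freedom. The map $T\mapsto R_STR^{-1}$ has Jacobian $\prod_j(R_S)_{jj}^{m-j+1}R_{jj}^{-j}$. So $T$ has density
$$\frac{(\det S)^{(d+m)/2}\,e^{-\mathrm{tr}(Q^{-1}T^\top ST)/2}}{(2\pi)^{m(m-1)/4}}\prod_j\frac{\tau_j^{d+j-1}R_{jj}^{-(d+2j-1)}}{2^{(d+j)/2-1}\Gamma((d+j)/2)}.$$
Integrate (13) against this density. All powers of $\det S$ cancel.

For fixed $T$, change variables from $\mathsf V$ to $\mathsf Y=\mathsf V+\mathsf UT$. This map is a bijection, with inverse given by (4). Because $T$ is triangular, its Jacobian is exactly the product $\prod_j\det(I+\tau_jD_j)$ in (13). Completing the square gives
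$$e^{-\mathrm{tr}\,Q^{-1}(\mathsf V^\top\mathsf V+T^\top ST)/2}\,\Phi_{\delta,Q}(\mathsf V^\top\mathsf U)=e^{-\mathrm{tr}\,Q^{-1}\mathsf Y^\top\mathsf Y/2}\,\Phi_{\delta,Q}(\mathsf V^\top\mathsf U-\delta^2T^\top).$$
Thus the rows of $\mathsf Y$ are integrated as iid $\mathcal N(0,Q)$ vectors. Collecting factors gives the stated formula for the smoothed losses, with $\mathcal D$ in place of $\mathfrak w$ and
$$c_d=\prod_{j=1}^m\frac{2^{1-d}\sqrt\pi\,(d-m)!}{\Gamma((d-j+1)/2)\,\Gamma((d+j)/2)}.$$
The duplication formula gives $c_d\sim d^{-m(m-1)}$.

*Step 4: removing the smoothing.* Let $\epsilon\to0$ with $n$ fixed. Almost everywhere, $v,u,\psi,\pi$ and $\nabla^2e$ converge. By the rank bound, $\mathcal D\ge\mathfrak w$ for small $\epsilon$. Every limit point of the smoothed minimizers minimizes (12). Now apply Fatou's lemma to the right side and the reverse Fatou lemma to the left side. ∎

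### B.2 Products of random determinants

**Lemma 2.** *Let $d\to\infty$, with $d/n$ bounded away from zero if $m\ge2$. Suppose that $(\mathrm{tr}\,\Pi_j-d)/\sqrt d\to x_j$ and $\mathrm{tr}(\Pi_j\Pi_k)/d\to\varrho_{jk}$, with all $\varrho_{jj}<1$. Then*
$$\liminf d^{m/2}\,\mathcal D(C_1,\dots,C_m)\ge\prod_j\phi_{1-\varrho_{jj}}(x_j)\prod_{j<k}(1-\varrho_{jk})^{-2}.$$

*Proof.* We use the following local bound, due to Platonov [see Pitman (1997)]. A sum $B$ of independent Bernoulli variables with variance $\sigma^2>0$ satisfies
$$\sup_k\big|\sigma P(B=k)-\phi_1((k-\mathbb EB)/\sigma)\big|\le C/\sigma.$$

Fix $j$ and work in an eigenbasis of $C_j$. Let $\mathcal I$ contain each index $i$ independently, with probability the $i$-th eigenvalue $p_i$ of $\Pi_j$. By Cauchy–Binet and the local bound,
$$\frac{\mathbb E\det(Z^\top C_jZ)}{d'!\det(I+C_j)}=P(|\mathcal I|=d')\sim d^{-1/2}\phi_{1-\varrho_{jj}}(x_j).$$
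This settles $m=1$. For $m\ge2$, put $L_j=\det(Z^\top C_jZ)/\mathbb E\det(Z^\top C_jZ)$. We show that the $L_j$ have jointly log-normal limits, using orthogonal expansions in the manner of Janson (1994).

Condition $\mathcal I$ on having size $d'$. Then $L_j$ is the average over $\mathcal I$ of $\det(Z_{\mathcal I})^2/d'!$. Let colons denote Wick ordering. Wick's product formula shows that the component of $L_j$ in the Gaussian chaos of order $2k$ is
$$L_j^{(k)}=\frac{(d'-k)!}{d'!}\sum_{|\mathcal A|=|\mathcal B|=k}P(\mathcal A\subset\mathcal I)\,{:}\det(Z_{\mathcal A\mathcal B})^2{:}\,,$$
and that the odd components vanish. The summands are orthogonal, and $\mathbb E\det(Z_{\mathcal A\mathcal B})^4=k!(k+2)!/2$. With $\mathcal I'$ an independent copy of $\mathcal I$, it follows that
$$\mathbb E(L_j^{(k)})^2\le\binom{k+2}2\,\mathbb E\big(|\mathcal I\cap\mathcal I'|/d'\big)^k.$$
Fix a number in $(\varrho_{jj},1)$. By Hoeffding's inequality, the last ratio exceeds it with exponentially small probability, since the conditioning costs only a factor $O(d)$. Hence the chaos expansions have uniformly small tails in $L^2$.

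For fixed $k$, the local bound gives $P(\mathcal A\subset\mathcal I)=(1+o(1))\prod_{i\in\mathcal A}p_i$, uniformly in $\mathcal A$. Put $\mathsf W_j=Z^\top\Pi_jZ/d$. Up to $o(1)$ in $L^2$, the component $L_j^{(k)}$ is therefore the Wick-ordered coefficient of $x^k$ in the formal series
$$\det(I+x\mathsf W_j)=\exp\Big\{\sum_{l\ge1}(-1)^{l-1}x^l\,\mathrm{tr}(\mathsf W_j^l)/l\Big\}.$$

Consider a mixed moment of Wick-ordered products of such traces, containing $2E$ entries of $Z$ in total. It is a sum over pairings of the entries, with no pair inside a Wick product. A pairing contributes $d^{-E}$ times one factor, of absolute value at most $n$, for each closed index loop.

There are $2E$ adjacencies between consecutive entries of the traces. Each loop uses at least two of them, since entries of the same trace are never paired. So a pairing contributes $O(1/n)$ unless every loop uses exactly two. In that case adjacent entries are paired with adjacent entries, and the traces are matched in pairs of equal length $l$. Each matched pair has $2l$ alignments, and each alignment contributes $\varrho_{jk}^l+o(1)$.

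The moments thus converge to those of the corresponding Wick products of centered Gaussian variables $N_{jl}$, with $\mathbb EN_{jl}N_{kl'}=2l\varrho_{jk}^l\,\mathbb I(l=l')$. In particular, the Wick-ordered traces converge jointly in law to the $N_{jl}$. Each Wick product also differs from the corresponding Hermite polynomial in these traces by $o(1)$ in $L^2$. Together with the tail bound, this gives, jointly in $j$,
$$L_j\Rightarrow\exp\big(N_j-\tfrac12\mathbb EN_j^2\big),\qquad N_j=\sum_l(-1)^{l-1}N_{jl}/l.$$
Here $\mathbb EN_jN_k=-2\log(1-\varrho_{jk})$. Fatou's lemma for $\prod_jL_j$ completes the proof. ∎

### B.3 The normalizing identity

**Lemma 3.** *Evaluate all quantities at a solution from Lemma 1, with ratio $\kappa$. Put $\varrho_{jk}=\mathbb E\pi_j\pi_k/\kappa$ and $\bar\Delta_j=\tau_j^m|\det\mathbb E\mathsf H_j|/\det Q$. The Jacobian $A$ of $\mathbb E\Psi$ satisfies*

$$|\det A|=\kappa^{-m(m-1)}\prod_j\frac{\tau_j^{m+j-1}\bar\Delta_j}{R_{jj}^{2j}}\prod_{j<k}(1-\varrho_{jk})^{-2}>0.\tag{14}$$

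*Proof.* For $m=1$, substitute $(\nu,\nu')=(\dot r/r,-r\dot t)$. Then (8) gives $|\det\mathbb E\mathsf H|=|\det\nabla^2\mathcal L|$. By (7) and $(Q,\tau)=(r^2,rt)$, this equals $(Q/\tau)^2|\det A|$, which proves (14).

For general $m$, let $A_j$ be the Jacobian for tuning $j$ alone, and put $\kappa_{jk}=\kappa(1-\varrho_{jk})>0$.

*The determinant of $A$.* Let $\mathsf M=\mathbb E[vu^\top]$ and $\mathsf N=(\mathbb E\,\partial u/\partial y)^\top T$. Integration by parts gives
$$\mathsf MT=Q\mathsf N-T^\top\mathbb E[uu^\top]T.$$
The matrix $\mathsf N$ is upper triangular, with diagonal $(\mathbb E\pi_j)$. Differentiating (4) shows that, at the solution, the differential of $\mathsf N_{jk}$ is $\kappa_{jk}\,dT_{jk}/\tau_j$ for $j<k$.

Since $\mathsf M=0$ there, replacing the off-diagonal equations in $\mathsf M$ by those in $\mathsf MT$ multiplies the determinant by $\prod_j\tau_j^{m-1}$. For each $j<k$, keep $(\mathsf MT)_{jk}$ and replace its partner by
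$$(\mathsf MT)_{jk}-(\mathsf MT)_{kj}-Q_{jk}(\mathbb E\pi_k-\mathbb E\pi_j)=\sum_{l<k}Q_{jl}\mathsf N_{lk}-\sum_{l<j}Q_{kl}\mathsf N_{lj}.$$

The differentials of these new equations involve only the off-diagonal entries of $T$. As a map of the strictly upper part of $\mathsf N$, they are block triangular by columns, with the leading principal submatrices of $Q$ of orders $1,\dots,m-1$ as blocks. That map has determinant $\prod_jR_{jj}^{2(m-j)}$.

When $T$ is diagonal, each single-tuning block depends only on its own parameters. The derivative of $(\mathsf MT)_{jk}$ is $\kappa_{jk}$ in $Q_{jk}$, and zero in the other off-diagonal entries of $Q$. Therefore

$$|\det A|=\prod_j|\det A_j|\,R_{jj}^{2(m-j)}\,\tau_j^{j+1-2m}\prod_{j<k}\kappa_{jk}^2.\tag{15}$$

*The determinant of $\mathbb E\mathsf H_j$.* Substitute $\nu'=T\nu+\nu''$, so that $v^\top\nu+u^\top\nu'=y^\top\nu+u^\top\nu''$. For $\nu$, use the basis consisting of $\mathbf e_j$ and $\mathbf f_k=\mathbf e_k-(Q_{jk}/Q_{jj})\mathbf e_j$, $k\ne j$. Both changes have determinant one.

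The variable $y^\top\mathbf f_k$ is centered and independent of $(\omega,y_j)$. By (11) and $\mathbb E\pi_j=\kappa$, the row of $\mathbf f_k$ vanishes in all $\dot\vartheta$- and $\nu$-columns. Integration by parts shows that its entry in column $\nu''_l$ is
$$-(Q\mathbf f_k)_l\,\kappa_{jl}/(\tau_j\tau_l),$$
which is zero for $l=j$. The matrix $((Q\mathbf f_k)_l)_{k,l\ne j}$ has determinant $\det Q/Q_{jj}$.

Expand the determinant along these rows and the corresponding columns. What remains is the single-tuning form, whose absolute determinant is $(Q_{jj}/\tau_j)^2|\det A_j|$. Hence
$$\bar\Delta_j=|\det A_j|\,(\det Q)\,\tau_j^{2-m}\prod_l\tau_l^{-2}\prod_{l\ne j}\kappa_{jl}^2.$$
Substituting this in the right side of (14) gives (15). ∎

## Appendix C. Proof of Theorems 1 and 2

### C.1 Local limits

For a fixed vector $\upsilon$, let $\eta_n(\upsilon)$ be $\eta_n$ displaced by $\upsilon$, with the $\vartheta$-coordinates scaled by $n^{-1/2}$ and the $(Q,T)$-coordinates by $\sqrt d/n$. Normalize $\sum_i\Psi_i$ by dividing its $\psi$-coordinates by $\sqrt n$ and the others by $\sqrt d$.

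The mean of the normalized sum tends to $\tilde A\upsilon$, where $\tilde A$ is nonsingular and $|\det\tilde A|$ is the limit of (14) at $\eta_n$. In Regime II this follows from A.1. In Regime I it follows from (7) and (10), because $n^{-1/2}=o(\sqrt{\kappa_n})$ and both $r/\sqrt{\kappa_n}$ and $t/\sqrt{\kappa_n}$ have positive limits.

**Lemma 4.** *At $\eta_n(\upsilon)$ the following hold.*

1. *The normalized sum converges in law to $\mathcal G+\tilde A\upsilon$, where $\mathcal G$ is centered Gaussian with a law that does not depend on $\upsilon$. The convergence is joint with that of the sum in which $I_j$ is replaced by $\pi_j$.*
2. *The variables $\sum_i\pi_{ij}\pi_{ik}/d$ and $\Delta_j/n^{K_j+2m}$ converge in probability to the limits of $\varrho_{jk}$ and $\bar\Delta_j$ at $\eta_n$. Also $\lim\varrho_{jj}<1$.*
3. *For all large $n$ and all $m\times m$ matrices $\nu$,*
$$1-\big|\mathbb E\exp(i\,v^\top\nu u/\sqrt{\kappa_n})\big|^2\ge c\min(|\nu|^2,1).$$

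*Proof.* In Regime II, parts 1 and 2 follow from almost sure convergence of the summands and the bounds in A.1.

In Regime I, $\psi\to\psi^0:=\nabla_\vartheta\rho(\vartheta_0,0)$ and $xu\to hu^0$ in $L^2$, where $u^0=\partial_v\rho(\vartheta_0,0)$. Indeed, both sequences are dominated by $C(1+s)^2W^2$. The variables $\pi/t$ and $I/t$ are bounded in $L^2$, tend to zero in probability, and are at most $1/t=o(\sqrt n)$. Also
$$\mathbb E\pi(1-\pi)/\tau\to\mathbb E[s^2\{2\lambda_1+2\lambda_2\mathbb I(\ell>\alpha_0)\}]>0.$$
Lindeberg's theorem gives part 1, with

$$Cov(\psi,\ xu,\ I/t)\to\mathrm{diag}(Cov\,\psi^0,\ \sigma_0^2,\ \sigma_0^2).\tag{16}$$

For part 2, Chebyshev's inequality handles $\sum_i\pi_i^2/d$. For $\Delta$, use the coordinates of (8). All terms are then dominated, except the kink terms $\mathbb I(\text{kink})G/(\tau s^2)$. These have bounded absolute means by (9). Since $n\tau\to\infty$, formula (9) also shows that their parts above $\epsilon n$ have vanishing absolute means. The truncated weak law of large numbers applies.

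For part 3, it suffices to show the following, uniformly in $|\nu|=1$: the law of $v^\top\nu u/\sqrt{\kappa_n}$ dominates a measure of mass at least $c$, with density at most $C$ and support in $[-C,C]$. The bound then follows by writing $1-|\mathbb Ee^{ixS}|^2=\mathbb E\{1-\cos x(S-S')\}$ for independent copies $S,S'$.

In Regime I, choose $\omega$ in the support with $\ell>\alpha_0$ and $u^0\ne0$. Near this point and for $|h|\le1$, we have $\partial_h(xu)\to u^0$ uniformly. A change of variables in $h$ gives the required measure.

In Regime II, fix $\omega$ in the support. The function $\tilde y\mapsto v^\top\nu u$ is piecewise quadratic, with second derivatives
$$\nu_{jk}(1-\pi_j)\pi_k/\tau_k+\nu_{kj}(1-\pi_k)\pi_j/\tau_j.$$
Suppose these vanish on every piece. Taking $\pi_j=1>\pi_k$ gives $\nu_{kj}=0$ for $j\ne k$, and taking $0<\pi_j<1$ gives $\nu_{jj}=0$. So for $\nu\ne0$, some first partial derivative is nonzero at an interior point of a piece. It stays bounded away from zero for nearby $(\omega,\tilde y,\nu,\eta)$, and the conditional density of $\tilde y$ is bounded below there. A change of variables and compactness of the unit sphere finish the proof. ∎

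**Lemma 5.** *Let $(S_n,S_n')$ be a sum of $n$ iid vectors from a triangular array, converging in law to a Gaussian vector $(S,S')$. Suppose that the characteristic function $\hat f_n$ of one summand satisfies $1-|\hat f_n(\nu,0)|^2\ge c\min(|\nu|^2/n,1)$. Let $\Phi_n$ be centered Gaussian densities with covariance eigenvalues between $n^{-C}$ and $o(1)$. Then $S$ has a density $f_S$, and for bounded continuous $G$,*
$$\mathbb E[\Phi_n(S_n)G(S_n')]\to f_S(0)\,\mathbb E[G(S')\mid S=0].$$

*Proof.* The inequality $1-\cos(x+y)\ge\frac12(1-\cos x)-(1-\cos y)$ gives
$$1-|\hat f_n(\nu,\nu')|^2\ge\tfrac12(1-|\hat f_n(\nu,0)|^2)-(1-|\hat f_n(0,\nu')|^2).$$
For fixed $\nu'$ the last term is $O(1/n)$, because $|\hat f_n(0,\nu')|^{2n}$ has a positive limit. Hence $|\hat f_n(\nu,\nu')|^n\le Ce^{-c\min(|\nu|^2,n)/4}$.

Apply Fourier inversion to $\mathbb E[\Phi_n(S_n)e^{i\nu'^\top S_n'}]$. The range $|\nu|^2>n$ contributes $O(n^Ce^{-cn/4})$, and dominated convergence applies on the rest. Lévy's continuity theorem for finite measures gives the claim. ∎

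### C.2 The perturbed solutions

Apply Proposition 1 in the coordinates $\upsilon$. Let the test function $\varphi\ge0$ be continuous and compactly supported in the $(\vartheta,Q)$-coordinates of $\upsilon$. In Regime I, let it also depend on $n^{-1/2}\sum_i\psi^0(\omega_i)$. Under the construction of Sec. 4.1, this sum converges jointly with the others to the $\vartheta$-part $\mathcal G_\vartheta$ of $\mathcal G$.

Put $K=\sum_jK_j$. The powers of $n$ and $d$ are as follows.

| Factor | Scale |
|---|---|
| $d\eta/d\upsilon$ | $n^{-K/2}(\sqrt d/n)^{m^2+m}$ |
| perturbation densities | $n^{-K/2}$ |
| $\Phi_{\delta,Q}$ and $\mathfrak w$ | $d^{-(m^2+m)/2}$ |
| $\prod_j\Delta_j$ | $n^{K+2m^2}$ |
| $c_d$ | $d^{-m(m-1)}$ |

Their product is $\kappa_n^{-m(m-1)}$.

For fixed $\upsilon$, apply Lemma 5 with $S_n=d^{-1/2}(\sum_iv_iu_i^\top-\delta^2T^\top)$. Let $S_n'$ collect all the other normalized sums and averages. Lemma 4 supplies the hypotheses. Lemma 2 bounds $d^{m/2}\mathfrak w$ from below, up to $o(1)$ uniformly on compact sets of these statistics on which $\varrho_{jj}<1$. The integrand is nonnegative, so we may insert a continuous cutoff, pass to the limit, and then remove the cutoff.

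By Lemma 3, the constant factors multiply to $|\det\tilde A|$. The factors $\phi_{1-\varrho_{jj}}$ are the densities of the independent Gaussian limits of $d^{-1/2}\sum_i(I_{ij}-\pi_{ij})$. They therefore restore the marks $I_j$ in place of $\pi_j$.

Put $\bar\zeta=(\zeta_1,\dots,\zeta_m,0,0)$. The limiting lower bound at $\upsilon$ is thus $|\det\tilde A|$, times the density of $\bar\zeta-\mathcal G$ at $\tilde A\upsilon$, times the conditional expectation of $\varphi$ given that value. Fatou's lemma in $\upsilon$ gives

$$\liminf\mathbb E\varphi\ \ge\ \mathbb E\varphi\big(\tilde A^{-1}(\bar\zeta-\mathcal G),\ \mathcal G_\vartheta\big),\tag{17}$$

where the last argument is absent in Regime II.

The right side is an integral against a probability measure, and the measures on the left have mass at most one. So (17) implies weak convergence. It also implies that the perturbed minimizers exist with probability tending to one.

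### C.3 Removing the perturbation

Fix one tuning and drop its index. Let $\zeta^\circ$ have a continuous density supported in the unit ball. For $\iota\in\{0,\pm\mathbf e_1,\pm\mathbf e_2,\dots\}$, take $\zeta^\iota=\epsilon(\iota+\epsilon\zeta^\circ)$ in (12), with a common $\zeta'$. Call the minimizers $(\vartheta^\iota,b^\iota)$, and put $\upsilon^\iota=\sqrt n(\vartheta^\iota-\vartheta_n)$.

Let $\epsilon=\epsilon_n\to0$ slowly. By a diagonal argument, the convergence in C.2 holds for each $\iota$ with $\bar\zeta=0$ in the limit. For $\iota=0$ it holds jointly over the tunings. We may also assume that $\epsilon_n\ge n^{-1/4}$, and that the given solution has $n(M_n-\inf M_n)=o_P(\epsilon_n^2)$.

Monotonicity of $\partial F$ gives $\upsilon_k^{-\mathbf e_k}\le\upsilon_k^0\le\upsilon_k^{\mathbf e_k}$. The two outer variables have the same limit law, so their difference is $o_P(1)$.

By (2), with probability tending to one the given solution, completed by its sample means, belongs to the convex set
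$$\mathcal S=\{F\le\min_\iota F(\vartheta^\iota,b^\iota)+\epsilon_n^2\}.$$
Let $\mathcal S'$ be the part of $\mathcal S$ within distance $n^{-1/4}$ of a point $(\vartheta^\iota,b^\iota)$ that attains this minimum. For $(\vartheta,b)\in\mathcal S'$, put $\upsilon=\sqrt n(\vartheta-\vartheta_n)$. Let $\mathcal E^\iota\ge0$ be the excess of the $\iota$-th perturbed objective at $(\vartheta,b)$ over its minimum. Since $|\zeta'|=O_P(n^{-1/2})$, uniformly on $\mathcal S'$ we have

$$\epsilon_n(\iota+\epsilon_n\zeta^\circ)^\top(\upsilon-\upsilon^\iota)+\mathcal E^\iota\le\epsilon_n^2+O_P(n^{-1/2}).\tag{18}$$

The choices $\iota=\pm\mathbf e_k$ first give $\upsilon=O_P(1)$. They then place $\upsilon_k$ between $\upsilon_k^{-\mathbf e_k}$ and $\upsilon_k^{\mathbf e_k}$, up to $o_P(1)$. Thus $\upsilon-\upsilon^0=o_P(1)$. The choice $\iota=0$ now gives $\mathcal E^0=o_P(1)$.

We claim that, with probability tending to one,

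$$\mathcal E^0\ge cn|b-b^0|^2-Cn|\vartheta-\vartheta^0|^2\quad\text{on }\mathcal S'.\tag{19}$$

*Case $\lambda_1>0$.* The function $F-\lambda_1\sum_i(\ell_i-\mu_1)^2$ is convex. So $\mathcal E^0$ is at least $\lambda_1$ times the sum of the squared changes in $\ell_i-\mu_1$. Choose $s_0>0$ with $P(s\ge s_0)>\lim\kappa_n$. An $N\times d$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt d-x$, with probability at least $1-e^{-x^2/2}$ [Davidson and Szarek (2001)]. Applying this to the rows with $s_i\ge s_0$ gives (19).

*Case $\lambda_1=0$.* We are then in Regime I, with $\lambda_2>0$. The excess $\mathcal E^0$ is a sum of nonnegative convexity remainders, one for each observation. If $\ell_i>\alpha$ at both points, the remainder is $\lambda_2$ times the squared change in $\ell_i-\alpha-\mu_2$.

Consider the event that $\ell>\alpha$ at both points and $|sg^\top(b-b^0)|\ge c|b-b^0|$. Both points tend to $(\vartheta_0,0)$, so for small $c$ this event has probability at least $P_0/2$. Such events form a Vapnik–Chervonenkis class of dimension $O(p)$. Their empirical frequencies are therefore uniformly within $O_P(\sqrt{p/n})=o_P(1)$ of their probabilities. This proves (19).

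It follows that all of $\mathcal S'$ is within $o_P(n^{-1/2})$ of $(\vartheta^0,b^0)$. By convexity, $\mathcal S=\mathcal S'$ with probability tending to one. By (2), $M_n$ then has a nonempty compact sublevel set and attains its minimum. Every solution has the limit in (17) with $\bar\zeta=0$, jointly over the tunings.

### C.4 Identification of the limits

In Regime II, undoing the constant rescaling of C.1 gives the covariance $A^{-1}\Gamma A^{-\top}$.

In Regime I, the joint convergence (17), together with (7), (10) and (16), gives
$$\sqrt n(\hat\vartheta-\vartheta_n)+H_0^{-1}n^{-1/2}\sum_i\psi^0(\omega_i)=o_P(1).$$
It also gives an independent $\mathcal N(0,\sigma_0^2/(2D_0^2))$ limit for $\sqrt n(|\hat b|-r_n)$. Eliminating the $\mu$-block of $H_0$ turns the $\theta$-part of $H_0^{-1}\psi^0$ into $V_{\theta_0}^{-1}\dot m^1$.

Finally, the perturbed problems are invariant under simultaneous rotation of all $g_i$ and $\zeta_j'$. Hence $(b_1^0,\dots,b_m^0)=O\tilde Q^{1/2}$, where $O$ is a uniform orthonormal $m$-frame independent of $(\tilde\vartheta,\tilde Q)$ and the cores. Since $\sqrt d\,O^\top o_n\Rightarrow\mathcal N(0,I_m)$ and $|\hat b_j-b_j^0|=o_P(n^{-1/2})$, the statements about $o_n^\top\hat b_j$ follow. ∎
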